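# The Cost of Many Machines in Dynamic Bandit Problems with a Pairwise Margin Condition

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Motivating Examples
3. Preliminary Work
4. The Dynamic Model
   - 4.1 A Multiresolution Upper Confidence Bound Policy
   - 4.2 Crowding Near the Lead
   - 4.3 The Critical Case Without Ties
   - 4.4 The Critical Case With Ties
   - 4.5 The Subcritical Case

## 1 Introduction

In a dynamic bandit problem, an agent repeatedly picks one of $M$ machines whose expected rewards drift over time, and sees only the reward of the machine picked. The difficult moments are those at which several machines are nearly equally good. A margin condition limits how long two machines can stay in that state. This paper asks how much a limit on each pair says about the whole collection.

Sadler (2009) introduced the model we study. The agent acts $N$ times during $[0,1]$, the expected rewards $f_i$ are Hölder continuous with exponent $\beta\le1$ and constant $L$, and every pair of machines satisfies
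$$\operatorname{Leb}\{u:0<|f_i(u)-f_j(u)|\le\delta\}\le C\delta^\alpha\qquad(0<\delta<\delta_0).\tag{1}$$
Throughout, we write $\gamma=\beta/(2\beta+1)$. For two machines, Sadler gave a regret bound of order $N(N/\ln N)^{-\gamma(1+\min(\alpha,1))}$. He remarked that further machines can be handled one at a time if the margin condition holds between the best and the second best.

Rigollet and Zeevi (2010) studied the related problem with independent random covariates in place of time. For one such covariate, Perchet and Rigollet (2013) obtained regret $O(N(M\ln M/N)^{\gamma(1+\alpha)})$, assuming the margin condition directly for the best and second best rewards. In the dynamic setting, Slivkins (2014) treated time as a context, and Krishnamurthy and Gopalan (2021) gave instance-dependent bounds for two Lipschitz machines. Suk (2024) showed that without a margin condition the minimax regret is $M^\gamma N^{1-\gamma}$, up to logarithms. These results do not determine the cost of $M$ machines under (1), because the leading pair changes over time.

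We show that this cost can be superlinear in $M$, and that it takes three different forms. The constants below do not depend on $M$ or $N$.

**The critical case without ties (Theorem 8).** Suppose $\alpha\beta=1$, condition (1) also counts exact ties, and $s<CL^{1/\beta}<s+1$ for an integer $s\ge1$. For $\delta_0\le cM^{-1-2\beta}$ and all sufficiently large $N$, the minimax regret has order
$$\lambda_s(M)\,N^\gamma ,$$
where $\lambda_s(M)$ is the maximum length of a Davenport–Schinzel sequence of order $s$. Without ties, $\delta_0$ must shrink with $M$ for any instance to exist. For Lipschitz rewards with $3<CL<4$, the order is $M\,\mathfrak a(M)\,N^{1/3}$, where $\mathfrak a$ is the inverse Ackermann function.

**The critical case with ties (Theorem 10).** Under (1) itself, with $\alpha\beta=1$ and $CL^{1/\beta}\ge4$, the minimax regret for all $2\le M\le N$ has order
$$\min\{M^{2-\gamma}N^\gamma,\;M^\gamma N^{1-\gamma}\}.$$
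For Lipschitz rewards the first term is $M^{5/3}N^{1/3}$.

**The subcritical case (Theorem 12).** Under (1) with $\alpha\beta<1$, we find the minimax regret for large $N$ and all $2\le M\le N$, up to a factor $M^\eta$ with $\eta>0$ arbitrary. If $(1+\alpha)(1-\alpha\beta)\le2\beta+1$ and $N^{\alpha\gamma}\ge M^{2+\eta}$, its order is exactly
$$M^2N^{1-\gamma(1+\alpha)}.$$
If $(1+\alpha)(1-\alpha\beta)>2\beta+1$, the exponent of $N$ is strictly larger than $1-\gamma(1+\alpha)$, even for two machines.

A single upper confidence bound policy attains all the upper bounds. It needs $N$, $\beta$ and $L$, but none of the margin parameters. The main term of its regret carries no factor of $\ln N$ or $\ln M$, either of which would hide the inverse Ackermann function.

Chapter 2 describes the three mechanisms informally. Chapter 3 collects the tools we need. Chapter 4 gives the policy and proves the upper and lower bounds.

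## 2 Motivating Examples

The calculations in this chapter are heuristic and are not used in the proofs. Take $\beta=1$.

**Changes of lead.** When the two best machines cross at unit speed, the agent cannot locate the crossing to better than $N^{-1/3}$, and loses about $N^{1/3}$. If $\alpha=1$, each pair can cross only a bounded number of times. Counting the possible changes of lead is then the problem of Davenport and Schinzel.

**Ties.** Condition (1) lets all $M$ machines coincide at no cost. If one of them rises for a period $(M/N)^{1/3}$, the agent has no time to find it, and loses about $M^{2/3}N^{1/3}$. This can be repeated for half of the machines.

**Tournaments.** If $\alpha<1$, a pair may stay within $N^{-1/3}$ of each other for a period $N^{-\alpha/3}$. The time needed to bring machines to the lead and take them away again is then negligible. Every pair can take a turn at the top.

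## 3 Preliminary Work

We begin with two standard probabilistic facts.

**Lemma 1.** *Let $S_n$ be the partial sums of martingale differences, each of which conditionally lies in an interval of length one. For $y,b>0$,*
$$P(S_n\ge ny)\le e^{-2ny^2},\qquad P(S_n\le-ny-b\text{ for some }n)\le e^{-8yb}.$$

*Proof.* By the lemma of Hoeffding (1963), $\exp(\theta S_n-n\theta^2/8)$ is a supermartingale. Use Markov's inequality with $\theta=4y$ and Ville's maximal inequality with $\theta=-8y$. ∎

We apply this to the noise in successive plays of one machine after a stopping time, padded with zeros once the plays end.

**Lemma 2.** *Let $A$ be a set of $k\ge2$ machines. Consider Bernoulli bandits $P_0$ and $P_i$, $i\in A$, with means $f_j^{(0)},f_j^{(i)}\in[1/4,3/4]$. Suppose they agree before an interval containing $n$ sampling times, and that on this interval*
$$\sum_{i\in A}\big(f_j^{(i)}-f_j^{(0)}\big)^2\le v\quad\text{for every machine }j,$$
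*where $nv\le k/50$. Then, for every policy, the machine $I_t$ played at any sampling time in the interval satisfies $k^{-1}\sum_{i\in A}P_i(I_t\ne i)\ge1/4$.*

*Proof.* The divergence between Bernoulli laws with means $p,q\in[1/4,3/4]$ is at most $\frac{16}3(p-q)^2$. By the chain rule, the average of $\mathrm{KL}(P_0,P_i)$ for the history up to $t$ is at most $16nv/(3k)<1/8$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Hence $k^{-1}\sum_iP_i(I_t=i)\le1/k+1/4\le3/4$. ∎

A *Davenport–Schinzel sequence of order $s$* has no two equal adjacent terms and no alternating subsequence $i,j,i,j,\dots$ of length $s+2$. Its maximum length over $M$ symbols is $\lambda_s(M)$. Concatenating sequences on disjoint alphabets shows that $\lambda_s$ is superadditive. It is known that
$$\lambda_1(M)=M,\quad\lambda_2(M)=2M-1,\quad\lambda_3(M)=\Theta(M\mathfrak a(M)),\quad\lambda_4(M)=\Theta(M2^{\mathfrak a(M)}),$$
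and that $\lambda_s(M)=M^{1+o(1)}$ for every fixed $s$ (Hart and Sharir, 1986; Agarwal, Sharir and Shor, 1989). See Pettie (2015) for higher orders.

We also need a bound for triples. Its proof is a usual halving argument from this subject (see Nivasch, 2010).

**Lemma 3.** *Let $E_1,\dots,E_m$ be subsets of an $n$-element set, with $m\le2^h$ for an integer $h\ge0$. Suppose no three elements all occur within each of $p$ disjoint blocks of consecutive sets. Then*
$$\sum_b|E_b|\le2^pn+2^{h+1}(h+1)^{p-1}.$$

*Proof.* Pad with empty sets so that $m=2^h$. The case $h=0$ is trivial. If $p=1$, at most two elements occur at all.

Otherwise split the list in half. Suppose $n_1$ elements occur only on the left, $n_2$ only on the right, and $n_0$ on both sides. Within either half, the last group satisfies the hypothesis with $p-1$. By induction the sum is at most
$$2^p(n_1+n_2)+2^{h+1}h^{p-1}+2\big(2^{p-1}n_0+2^hh^{p-2}\big),$$
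which gives the claim. ∎

## 4 The Dynamic Model

The sampling times are $t=1/N,2/N,\dots,1$, and $2\le M\le N$. Rewards are independent and lie in $[0,1]$. Machine $i$ has mean $f_i(t)$, where $f_i:[0,1]\to[0,1]$ satisfies
$$|f_i(u)-f_i(u')|\le L|u-u'|^\beta.$$
Put $f^*=\max_if_i$ and call $f^*-f_i$ the *gap* of machine $i$. Let $g_t$ be the gap of the machine played at $t$. The regret is $R=E\sum_tg_t$.

Let $\mathcal R(N,M)$ be the minimax regret under (1). Let $\mathcal R^\circ(N,M)$ be the minimax regret under the *strict margin condition*
$$\operatorname{Leb}\{u:|f_i(u)-f_j(u)|\le\delta\}\le C\delta^\alpha\qquad(i\ne j,\ 0<\delta<\delta_0).\tag{2}$$
We assume $0<\beta\le1$ and $0<\alpha\beta\le1$. If $\alpha\beta>1$, one machine is optimal throughout (Sadler, 2009, Proposition 3).

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\alpha,\beta,L,C$. In Sections 4.4 and 4.5 they may also depend on $\delta_0$ and on the fixed parameters $D$ and $\eta$. The same convention applies to $N_0$ and to constants named $c$.

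At each time, rank the machines by decreasing mean, breaking ties by index. The *leader* of a set is its first member in this ranking.

**Proposition 4.** *Let $\alpha\beta=1$. Under (1), for each pair, $[0,1]$ splits into at most $\sigma=\sigma(C,L,\beta)$ intervals, possibly single points, on which $\operatorname{sgn}(f_i-f_j)$ is constant. Under (2), $f_i-f_j$ has finitely many zeros and changes sign at most $CL^{1/\beta}$ times.*

*Proof.* The difference has Hölder constant $2L$. Each component of $\{f_i\ne f_j\}$, unless it is all of $[0,1]$, has an endpoint at which the difference vanishes. For small $\delta$ it therefore contributes at least $(\delta/2L)^{1/\beta}$ to (1). So there are at most $\max(1,C(2L)^{1/\beta})$ components, which proves the first claim.

Under (2) the zero set is null, and hence finite. For small $\delta$, each sign change includes a passage between $-\delta$ and $\delta$. These passages are disjoint, and each takes time at least $(\delta/L)^{1/\beta}$. ∎

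Thus, when $\alpha\beta=1$, the successive leaders of any set form a Davenport–Schinzel sequence of order $\sigma$. Under (2), after ignoring finitely many times, they form one of order $\lfloor CL^{1/\beta}\rfloor$.

### 4.1 A Multiresolution Upper Confidence Bound Policy

Sadler's first policy restarts in bins of a single size. We use all sizes at once, as suggested by the adaptive partitions of Perchet and Rigollet (2013) and Slivkins (2014). To avoid logarithms, the confidence level depends on how many machines are in contention. That idea goes back to Audibert and Bubeck (2009) and Lattimore (2018). Here it is implemented through the order in which machines reach a quota of plays.

For each *resolution* $\delta\in\mathcal D=\{1,\frac12,\frac14,\dots\}$, divide $(0,1]$ into $\lceil(L/\delta)^{1/\beta}\rceil$ equal half-open bins. Within a bin, each mean varies by at most $\delta$ and each gap by at most $2\delta$. Let $n_B$ be the number of sampling times in bin $B$.

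**Multiresolution UCB Policy**

- A machine *enrolls* in a bin $B$ of resolution $\delta$ on its $\delta^{-2}$th play in $B$. If it is the $r$th machine to enroll there, it receives the weight $a=1+\ln(n_B\delta^2/r)$.
- If machine $i$ has been played $n\ge1$ further times in $B$, with average reward $\bar Y$ over those plays, set
$$U_{i,B}=\bar Y+2\delta+\frac a{n\delta}.$$
Otherwise set $U_{i,B}=\infty$.
- At time $t$, play a machine maximizing $U_i(t)=\min_{B\ni t}U_{i,B}$.

Since $r\le n_B\delta^2$, we always have $a\ge1$. Only resolutions $\delta\ge N^{-1/2}$ can give finite bounds.

To state the guarantee, let $k_u(x)$ be the number of machines with gap at most $x$ at time $u$. Let $X_t$ be the set of $x\in\mathcal D$ such that some gap at time $t$ lies in $(x/2,x]$. Define
$$\nu(x)=Nx^{2+1/\beta},\qquad\psi(z)=\begin{cases}z\ln(e/z),&0<z\le1,\\1,&z>1.\end{cases}$$
The function $\psi$ is nondecreasing and concave with $\psi(0+)=0$, so $\psi(bz)\le b\psi(z)$ for $b\ge1$. If $B$ has resolution $\delta$ and $n_B\ge1$, then $n_B\ge N\operatorname{Leb}(B)/2$, and so
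$$n_B\delta^2\gtrsim\nu(\delta).\tag{3}$$

**Theorem 5.** *For any means satisfying the Hölder condition, with no margin assumption, the Multiresolution UCB Policy has regret*
$$R\lesssim\Phi:=\sum_t\sum_{x\in X_t}x\,\psi\!\left(\frac{k_t(x)}{\nu(x)}\right).$$

*Proof.* Let $i^*(t)$ be the leader of all the machines. A play with $g_t>0$ is a mistake of the *first kind* if $U_{i^*(t)}(t)\ge f^*(t)-g_t/2$, and of the *second kind* otherwise. For a given machine and bin, let $S_n$ be the sum of the noise in its first $n$ plays after enrollment.

*Mistakes of the first kind.* Assign such a mistake to the bin $B\ni t$ whose resolution satisfies $10\delta<g_t\le20\delta$. The machine $i$ that was played has $U_{i,B}>f_i(t)+5\delta$. If it has had $n\ge a\delta^{-2}$ plays since enrolling, then also $U_{i,B}\le f_i(t)+S_n/n+4\delta$, so $S_n>n\delta$.

Let $a_i$ be its weight in $B$, with $a_i=0$ if it never enrolls. By Lemma 1, the expected number of its mistakes assigned to $B$ is at most
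$$\delta^{-2}+(\delta^{-2}Ea_i+1)+\sum_{n\ge1}e^{-2n\delta^2}\le\delta^{-2}(3+Ea_i).$$

Suppose $k\ge1$ machines have a gap in $(10\delta,20\delta]$ at some sampling time in $B$. Their enrollment ranks are distinct. If $k\le n_B\delta^2$, their weights therefore total at most
$$\sum_{r=1}^k\Big(1+\ln\frac{n_B\delta^2}r\Big)\le k\Big(2+\ln\frac{n_B\delta^2}k\Big).$$
So the expected number of mistakes assigned to $B$ is at most $5n_B\psi(k/(n_B\delta^2))$. This bound is trivially true if $k>n_B\delta^2$.

At every $t\in B$, the largest gap among these $k$ machines lies in $(8\delta,22\delta]$. Hence some $x\in\{16\delta,32\delta\}$ has $x\in X_t$ and $k_t(x)\ge k$. By (3), the regret assigned to $B$ is at most a constant times the sum, over $t\in B$, of the corresponding terms of $\Phi$. Each term is used at most twice. Mistakes of the first kind therefore cost $O(\Phi)$.

*Mistakes of the second kind.* Let $x_t$ be the largest $x\in X_t$ with $k_t(x)\ge\nu(x)$, or zero if there is none. Plays with $g_t\le x_t$ cost at most $\sum_tx_t\le\Phi$. The remaining mistakes cost at most
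$$\sum_t\sum_{x\in X_t,\,x>x_t}x\,P\big(U_{i^*(t)}(t)<f^*(t)-x/4\big).\tag{4}$$

Fix $t$, $x$ and a bin $B\ni t$ of resolution $\delta$. The event $U_{i^*(t),B}<f^*(t)-x/4$ requires $S_n<-n(\delta+x/4)-a/\delta$ for some $n$. Conditionally on the history at enrollment, Lemma 1 bounds its probability by
$$e^{-8a-2ax/\delta}\le e^{-8}e^{-2x/\delta}\frac r{n_B\delta^2}.$$
Let $Z_B$ count the plays in $B$ with gap above $2\delta$. A machine with gap above $4\delta$ at time $t$ uses $\delta^{-2}$ such plays to enroll. Thus $r\le k_t(4\delta)+\delta^2Z_B$. A union bound over resolutions shows that (4) is at most
$$e^{-8}\sum_t\sum_{\delta\in\mathcal D}\ \sum_{x\in X_t,\,x>x_t}xe^{-2x/\delta}\left[\frac{k_t(4\delta)}{n_B\delta^2}+\frac{EZ_B}{n_B}\right],\tag{5}$$
where $B$ is the bin of resolution $\delta$ containing $t$.

We have $\sum_{x\in\mathcal D}xe^{-2x/\delta}\le2\int_0^\infty e^{-2y/\delta}dy=\delta$. So the second part of (5) is at most
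$$e^{-8}E\sum_t\sum_{\delta<g_t/2}\delta\le e^{-8}R.$$

For the first part, use (3) and fix $t$. For a given $x$, the terms with $4\delta\le x$ sum to $O(xk_t(x)/\nu(x))$, because of the exponential factor.

For a term with $4\delta>x$, let $y$ be the largest element of $X_t$ not exceeding $4\delta$. Then $y\ge x>x_t$ and $k_t(4\delta)=k_t(y)$. For a given $y$, summing over $x\le y$ and $\delta\ge y/4$ gives $O(yk_t(y)/\nu(y))$.

For elements of $X_t$ above $x_t$, the ratio $k_t/\nu$ is below one, and so is at most $\psi(k_t/\nu)$. The first part of (5) is therefore $O(\Phi)$. Altogether $R\le O(\Phi)+e^{-8}R$, which proves the theorem. ∎

To connect $\Phi$ with the margin condition, define
$$\mu(y,k)=\operatorname{Leb}\{u:\ k_u(y)\ge k\text{ and some gap at }u\text{ lies in }(0,y]\}.$$
Put $\varepsilon_k=(k/N)^\gamma$, so that $\nu(\varepsilon_k)=k$.

**Lemma 6.** *If $\mu(y,k)\le A_ky^\alpha$ for $y<\delta_0$ and $2\le k\le M$, then*
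$$\Phi\lesssim\sum_{k=2,4,8,\ldots\le M}N\varepsilon_k\min(1,A_k\varepsilon_k^\alpha)+\sum_{x\in\mathcal D,\ x<N^{-\beta}}x\min(N,A_2x^{\alpha-1/\beta})+M\delta_0^{-1-1/\beta}\ln N.$$
*The last term can be omitted if the hypothesis holds for all $y>0$.*

*Proof.* Let $T(x,k)$ count the sampling times with $x\in X_t$ and $k_t(x)\ge k$. Put $w=\min(1/N,(x/4L)^{1/\beta})$. On the disjoint intervals $(t-w,t]$, gaps vary by at most $x/2$. Hence $wT(x,k)\le\mu(2x,k)$, and for $x<\delta_0/2$,
$$T(x,k)\lesssim\min\{N,(N+x^{-1/\beta})A_kx^\alpha\}.$$
Note that $k_t(x)\ge2$ whenever $x\in X_t$. Since $\psi\le1$, the scales $x<\min(N^{-\beta},\delta_0/2)$ give the second sum.

For $N^{-\beta}\le x<\delta_0/2$, round $k_t(x)$ down to a power of two, $k$. Writing $x=z\varepsilon_k$, the contribution of $(x,k)$ is at most a constant times
$$N\varepsilon_k\min(1,A_k\varepsilon_k^\alpha)\cdot z\max(1,z^\alpha)\,\psi(z^{-2-1/\beta}).$$
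Since $1+\alpha<2+1/\beta$, the factor involving $z$ has a bounded sum over any progression of ratio two. This gives the first sum.

For $x\ge\delta_0/2$, the bound $\psi(M/\nu(x))\le M\ln(eN)/\nu(x)$ gives the last term. ∎

### 4.2 Crowding Near the Lead

It remains to bound the time during which many machines are close to the best one. In the critical case we use random sampling in the manner of Clarkson and Shor (1989).

**Lemma 7.** *Let $y<\delta_0$ and $2\le k\le M$.*

*(a) Under (1), $\mu(y,k)\le CM^2y^\alpha/k$.*

*(b) Under (2), with $\alpha\beta=1$ and $s=\lfloor CL^{1/\beta}\rfloor\ge1$, $\mu(y,k)\le8C\lambda_s(M)y^\alpha/k$.*

*(c) Under (1), with $\alpha\beta=1$, $\mu(y,k)\lesssim(M+M^{3/2}/k)y^\alpha$.*

*Proof.* Let $W$ be the set of times measured by $\mu(y,k)$.

(a) At each time in $W$, at least $k$ machines have gap at most $y$, and their means are not all equal. So at least $k-1$ pairs have $0<|f_i-f_j|\le y$. Sum (1) over all pairs.

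For the other parts, color the machines independently and uniformly with $k$ colors, giving classes $Q_1,\dots,Q_k$. By symmetry and superadditivity, $E\lambda_s(|Q_1|)\le\lambda_s(M)/k$, and likewise for $\lambda_\sigma$. At a fixed time in $W$, a given class contains a machine of gap at most $y$ with probability at least $1-1/e$.

(b) At a fixed time in $W$, with probability at least $1-2/e>1/4$, both $Q_1$ and $Q_2$ are nonempty and their leaders are within $y$ of each other. Apart from finitely many times, $[0,1]$ splits into at most $\lambda_s(|Q_1|)+\lambda_s(|Q_2|)$ intervals on which both leaders are fixed. Apply (2) on each interval and take expectations. This gives $\mu(y,k)/4\le2C\lambda_s(M)y^\alpha/k$.

(c) Suppose $Q_1$ is nonempty. Split $[0,1]$ into $m\le\lambda_\sigma(|Q_1|)$ intervals on which its leader $j$ is fixed. At each time, *select* the first machine in the full ranking whose mean differs from $f_j$, if there is one. Let $E_b$ be the set of machines selected during the $b$th interval.

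We claim that if three machines are each selected during some time interval, then the signs of their three differences are not all constant on it. Otherwise they are ranked $i_1,i_2,i_3$ throughout. When $i_3$ is selected, both $i_1$ and $i_2$ are passed over, so $f_{i_1}=f_{i_2}$ at that time. This equality then holds throughout, and $i_2$ can never be selected, a contradiction.

By Proposition 4, the signs for a given triple change fewer than $3\sigma$ times. So Lemma 3 applies with $p=3\sigma$, and
$$E\sum_b|E_b|\lesssim M+\frac{\lambda_\sigma(M)}k(\ln M)^{3\sigma}\lesssim M+\frac{M^{3/2}}k .$$

At a fixed time in $W$, with probability at least $1-1/e$, the leader $j$ exists and has gap at most $y$. In that case some machine of gap at most $y$ has a mean different from $f_j$. The selected machine $i$ then satisfies $0<|f_i-f_j|\le y$. Apply (1) to each of the at most $\sum_b|E_b|$ pairs $(i,j)$ and take expectations. ∎

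### 4.3 The Critical Case Without Ties

Under (2), $\delta_0$ cannot stay fixed as $M$ grows. To see this, choose $\delta<\delta_0$ with $C\delta^\alpha<1$. The Hölder ball is totally bounded, so among sufficiently many means, two are uniformly within $\delta$. This violates (2). For this reason the constants in the next theorem are independent of $\delta_0$.

**Theorem 8.** *Let $\alpha\beta=1$ and $s<CL^{1/\beta}<s+1$ for an integer $s\ge1$. Whenever the class defined by (2) is nonempty,*
$$\mathcal R^\circ(N,M)\lesssim\lambda_s(M)N^\gamma+M\delta_0^{-1-1/\beta}\ln N.$$
*There are $c,N_0>0$ such that, if $\delta_0\le cM^{-1-2\beta}$ and $N\ge\max(N_0,M^{(2\beta+1)^2/\beta})$, then*
$$\mathcal R^\circ(N,M)\gtrsim\lambda_s(M)N^\gamma .$$

*Proof.* When $\alpha\beta=1$ we have $N\varepsilon_k^{1+\alpha}=k^{1-\gamma}N^\gamma$. By Lemma 7(b), the first sum in Lemma 6 is $O(\lambda_s(M)N^\gamma\sum_kk^{-\gamma})$, where $k$ runs over powers of two. The second sum is $O(\lambda_s(M))$. Theorem 5 gives the upper bound.

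For the lower bound, we realize an extremal sequence as the sequence of best machines. Realization by continuous functions is classical (Sharir and Agarwal, 1995). We must also respect $L$ and $C$, and hide the time of each change of lead.

*The order of the machines.* Let $i_1,\dots,i_\Lambda$ be a Davenport–Schinzel sequence of order $s$ with $\Lambda=\lambda_s(M)$. Initially rank the machines by first occurrence, with unused machines last.

For $p=1,\dots,\Lambda-1$, move the current leader $i_p$ down by adjacent swaps. It passes exactly the machines that occur after position $p$ and before the next occurrence of $i_p$, or before the end if there is none. This keeps the machines that are still to occur at the top, ranked by next occurrence. The first swap at step $p$ is a change of lead from $i_p$ to $i_{p+1}$.

A pair swaps only where the sequence, restricted to that pair, passes from one run to the next. So each pair swaps at most $s$ times, and there are fewer than $G=sM^2$ swaps in all.

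*The functions.* Choose $\theta\in(0,1/2)$ with $s(1+\theta)/(1-\theta)\le CL^{1/\beta}$. Put
$$L_1=L(1+\theta)^{-\beta},\qquad H=cM^{-1-2\beta},\qquad\ell=(H/L_1)^{1/\beta}.$$
Take $c$ so small that $\ell\le1/(2G)$ and $MH\le\min(1/2,L(2G)^{-\beta})$.

Divide $[0,1]$ into $G$ equal slots. Perform the swaps in order, one per slot, each in a centered window of length $\ell$. Outside these windows, the machines rest at the levels $1/4+H,\dots,1/4+MH$ according to rank. Define
$$\phi(v)=\tfrac12\operatorname{sgn}(v)\min\{H,L_1(2|v|)^\beta\}.$$
Since $\operatorname{sgn}(v)|v|^\beta$ has Hölder constant $2^{1-\beta}$, $\phi$ has Hölder constant $L_1$.

Let $h=c'N^{-1/(2\beta+1)}$. For small $c'$, the assumption on $N$ gives $h\le\ell/2$. The maps
$$\chi_\pm(v)=v\pm\theta(h-|v|)_+$$
have slopes in $[1-\theta,1+\theta]$ and equal the identity for $|v|\ge h$.

Choose an independent fair sign for each swap. Let $v$ be time measured from the center of its window, and let $z$ be the midpoint of the two levels involved. The rising machine has mean $z+\phi(\chi_\pm(v))$ and the falling machine has mean $z-\phi(\chi_\pm(v))$. The other machines stay at rest. Rewards are Bernoulli.

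On an interval meeting at most one window, each mean has Hölder constant $L_1(1+\theta)^\beta=L$. An interval meeting two windows has length at least $1/(2G)$, while no mean varies by more than $MH$. So the Hölder condition holds.

For $\delta<\delta_0\le H$, two machines are within $\delta$ only during their own swaps. The total time involved is at most
$$\frac{s(\delta/L_1)^{1/\beta}}{1-\theta}=s\,\frac{1+\theta}{1-\theta}\Big(\frac\delta L\Big)^{1/\beta}\le C\delta^\alpha .$$
So (2) holds for every choice of signs.

*The regret.* Consider one of the $\Lambda-1$ changes of lead, and condition on all the other signs. The two remaining environments differ only for $|v|<h$, and there by at most $Lh^\beta$. For small $c'$ we have $(2Nh+1)L^2h^{2\beta}\le1/25$. Thus Lemma 2 applies with $k=2$, taking $P_0$ to be either environment.

For $|v|\le\theta h/4$ we have $\chi_+(v)\ge\theta h/2$ and $\chi_-(v)\le-\theta h/2$. At these times the sign decides which of the two machines is best, and every other machine has gap at least $L_1(\theta h)^\beta$. For $N\ge N_0$ there are $\gtrsim Nh$ such sampling times. Each change of lead therefore costs $\gtrsim Nh^{1+\beta}\asymp N^\gamma$ on average. Since $\Lambda-1\ge\Lambda/2$, the theorem follows. ∎

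### 4.4 The Critical Case With Ties

The remaining lower bounds hide small spikes among tied machines. A *cell* is a subinterval of $[0,1]$ of length $w$ centered at a sampling time. Every closed subinterval of length $w+1/N$ contains one.

The *spike* on a cell is $L_1\operatorname{dist}(u,\mathbb R\setminus\text{cell})^\beta$, where now $L_1\in\{L/2,L\}$. A sum of spikes on non-overlapping cells has Hölder constant $L_1$. A spike takes values in $(0,\delta]$ for a time of at most $\min(w,2(\delta/L_1)^{1/\beta})$.

**Lemma 9.** *There is $c_0\in(0,1/2]$ with the following property. Let $2\le k\le N$ and $w\le c_0(k/N)^{1/(2\beta+1)}$. Start with means in $[1/4,1/2]$ and $m$ non-overlapping cells. Taking the cells in time order, add a spike to one machine, drawn uniformly from a set of at least $\max(2,k/2)$ machines that are tied for the lead throughout the cell. The set may depend on earlier draws. With Bernoulli rewards, every policy has average regret*
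$$\gtrsim mNw^\beta(w+1/N).$$

*Proof.* Fix a cell and condition on the earlier draws. For small $c_0$, the means stay below $3/4$, and
$$(1+Nw)L^2w^{2\beta}\le L^2(c_0^{2\beta}+c_0^{2\beta+1}k)\le k/100.$$
So Lemma 2 applies, with $P_0$ having no spike in this cell. The middle half of the cell contains $\gtrsim1+Nw$ sampling times. At each of them, missing the chosen machine costs at least $L_1(w/4)^\beta$. Sum over the cells. ∎

**Theorem 10.** *Let $\alpha\beta=1$ and $CL^{1/\beta}\ge4$, and fix $\delta_0>0$. For all $2\le M\le N$,*
$$\mathcal R(N,M)\asymp\min\{M^{2-\gamma}N^\gamma,\ M^\gamma N^{1-\gamma}\}.$$

*Proof.* For the upper bound, replace $C$ by $\max(C,\delta_0^{-\alpha})$, so that (1) holds for all $\delta$. Use Theorem 5 and Lemma 6 with Lemma 7(c). The first sum is at most $\sum_kN\varepsilon_k\lesssim M^\gamma N^{1-\gamma}$. Since $\gamma\le1/3$, it is also at most a constant times
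$$\sum_{k=2,4,\ldots\le M}\big(M+M^{3/2}/k\big)k^{1-\gamma}N^\gamma\lesssim M^{2-\gamma}N^\gamma .$$
The second sum is $O(N^{-\beta}\min(N,M^{3/2}))$, which is within both bounds.

For the lower bound, start with every mean equal to $1/2$. Take
$$k=M,\quad L_1=L,\quad w=c_0(M/N)^{1/(2\beta+1)},\quad m=\min\big(\lfloor M/2\rfloor,\lfloor(w+1/N)^{-1}\rfloor\big).$$
Draw the machines that receive spikes without replacement. Each machine has at most one spike, so the measure in (1) is at most $4(\delta/L)^{1/\beta}\le C\delta^\alpha$. Lemma 9 gives regret $\gtrsim Nw^\beta\min(Mw,1)$, which is the stated order. ∎

### 4.5 The Subcritical Case

When $\alpha\beta<1$, we bring many different groups to the lead in turn. No two machines may meet or separate too often along the way. We arrange this by grouping polynomials over a finite field recursively according to their values. Wellman and Pettie (2018) used the same set system to construct Davenport–Schinzel sequences of large order.

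**Lemma 11.** *Let $\alpha\beta<1$ and fix an integer $D\ge1$. There is $c_1\in(0,1)$ with the following property. Let $q\ge2D$ be prime and put $\tau=c_1q^{-1/(1-\alpha\beta)}$. Suppose the integers $k\ge2$, $d\ge0$ and the width $w$ satisfy*
$$kq^d\le\min(M,q^D),\qquad w\le c_0(k/N)^{1/(2\beta+1)},\qquad w+1/N\le\tau .$$
*Then*
$$\mathcal R(N,M)\gtrsim Nw^\beta\min\big\{kq^{2d}w^{\alpha\beta-1}(w+1/N),\ \tau q^{-2}\big\}.$$

*Proof.* Adding exact copies of a machine preserves (1) and cannot help the agent. So it suffices to use at most $kq^d$ machines. Put $\tau_\ell=\tau(3q^2)^{-\ell}$, and assume for now that $w+1/N\le\tau_d$.

*The groups.* Identify the machines with the polynomials over $\mathbb F_q$ of degree below $D$ whose vector of coefficients in degrees $d,\dots,D-1$ is one of $k$ fixed vectors. There are $kq^d$ of them.

Build a tree of depth $d$. A node at depth $\ell$ is a list $(z_1,y_1),\dots,(z_\ell,y_\ell)$ of points of $\mathbb F_q^2$ with distinct first coordinates, and its children extend the list by one point. The node *contains* the $kq^{d-\ell}$ machines whose polynomials pass through its points. The tree has four properties:

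- Each internal node has between $q^2/2$ and $q^2$ children.
- A machine belongs to at most $q$ children of any node.
- Two machines share at most $D^\ell$ nodes at depth $\ell$, because their polynomials agree at fewer than $D$ points.
- Each leaf contains exactly $k$ machines.

*The functions.* Give the root the *plateau* $[0,\tau]$. Inside the plateau of each node at depth $\ell-1$, give its children non-overlapping intervals of length $3\tau_\ell$. The middle third of such an interval $J$ is the child's plateau. The child's *hump* is
$$\frac L{2D}\min\{\tau_\ell,\operatorname{dist}(u,\mathbb R\setminus J)\}^\beta .$$

Let $f_i$ be $1/4$ plus the humps of all non-root nodes containing $i$. Each depth contributes Hölder constant at most $L/(2D)$, so $f_i$ has Hölder constant at most $L/2$. For small $c_1$ it takes values in $[1/4,1/2]$. On the plateau of a leaf, its $k$ machines are tied and all others are strictly lower.

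Fix two machines. At any time, the nodes with positive humps lie along a single branch. If the two means differ, the first node on this branch that does not contain both machines contains exactly one. The difference is then at least that node's hump.

There are at most $2qD^{\ell-1}$ such separating nodes at depth $\ell$. Each of their humps lies in $(0,\delta]$ for a time
$$\lesssim\min(\tau_\ell,\delta^{1/\beta})\le\tau^{1-\alpha\beta}\delta^\alpha .$$
The measure in (1) is therefore $O(q\tau^{1-\alpha\beta}\delta^\alpha)=O(c_1^{1-\alpha\beta}\delta^\alpha)$, with an implied constant independent of $c_1$. For small $c_1$ it is at most $C\delta^\alpha/2$.

*The spikes.* Put $b=\lfloor c_2w^{\alpha\beta-1}\rfloor$. On each leaf plateau, place
$$\min\big(b\lfloor k/2\rfloor,\ \lfloor\tau_d/(w+1/N)\rfloor\big)$$
cells, grouped into at most $b$ consecutive batches of size at most $\lfloor k/2\rfloor$. Within each batch, draw machines of the leaf without replacement and give them spikes with $L_1=L/2$. The resulting means have Hölder constant $L$.

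A spike can enlarge the set in (1) for a pair only if the leaf contains both machines. Otherwise it leaves their difference unchanged or increases a difference that is already positive. So at most $2bD^D$ spikes matter for a given pair, and each adds $O(w^{1-\alpha\beta}\delta^\alpha)$. Choose $c_2$ so that the total is at most $C\delta^\alpha/2$. Then (1) holds for every outcome of the draws. Since $w\le c_1$, decreasing $c_1$ ensures that $b\ge1$.

There are $\gtrsim q^{2d}$ leaves, so the number of cells is
$$m\gtrsim\min\{kq^{2d}w^{\alpha\beta-1},\ \tau/(w+1/N)\}.$$
Lemma 9 now gives the claim.

Finally, suppose $w+1/N>\tau_d$. Use the same construction with the largest depth $d'$ for which $w+1/N\le\tau_{d'}$. Every leaf has at least one cell, so $m(w+1/N)\gtrsim q^{2d'}\tau_{d'+1}\gtrsim\tau q^{-2}$. Lemma 9 again gives the claim. ∎

The minimax rate involves the two quantities
$$\rho=N\min\Big\{M^2N^{-\gamma(1+\alpha)},\ \Big(\frac{M^2}N\Big)^{\frac\beta{2\beta+1-\alpha\beta}},\ \Big(\frac MN\Big)^\gamma\Big\},\qquad\rho'=N\min\Big\{N^{-\beta},\ \Big(\frac{M^2}N\Big)^{\frac\beta{1-\alpha\beta}}\Big\}.$$

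**Theorem 12.** *Let $\alpha\beta<1$, and fix $\delta_0,\eta>0$. For $N\ge N_0$ and $2\le M\le N$,*
$$M^{-\eta}(\rho+\rho')\lesssim\mathcal R(N,M)\lesssim\rho+\rho'.$$
*If also $(1+\alpha)(1-\alpha\beta)\le2\beta+1$ and $N^{\alpha\gamma}\ge M^{2+\eta}$, then*
$$\mathcal R(N,M)\asymp M^2N^{1-\gamma(1+\alpha)}.$$

*Proof.* Put $\rho_k=N\varepsilon_k\min(1,M^2\varepsilon_k^\alpha/k)$. Since $\gamma(1+\alpha)<1$, this is the minimum of an increasing power of $k$ and a decreasing one. The three terms of $\rho$ are the value of the decreasing power at $k=1$, the value at which the powers cross, and the value of the increasing power at $k=M$. Hence
$$\sum_{k=2,4,\ldots\le M}\rho_k\asymp\max_{2\le k\le M}\rho_k\asymp\rho .\tag{6}$$

*Upper bound.* Enlarge $C$ so that (1) holds for all $\delta$. Use Theorem 5 and Lemma 6 with Lemma 7(a). The first sum is $O(\rho)$ by (6).

In the second sum, put $x_0=\rho'/N$. The scales $x\le x_0$ contribute $O(\rho')$. Further scales $x_0<x<N^{-\beta}$ exist only if $M^2<N^{\alpha\beta}$, in which case $M^2x_0^{\alpha-1/\beta}=N$. Each contributes $O(M^2x^{1+\alpha-1/\beta})$.

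If $1+\alpha<1/\beta$, these terms sum to $O(Nx_0)=O(\rho')$. Otherwise there are $O(\ln N)$ terms, each at most a constant times
$$N^{1-\beta}\min(1,M^2N^{-\alpha\beta})\lesssim N^{\gamma-\beta}\rho_2 .$$
Since $\gamma<\beta$, they sum to $O(\rho)$.

*Lower bound.* Fix a large $D$. By Bertrand's postulate, choose a prime $q$ between $\max(2D,M^{1/D})$ and twice that number. If $D$ is large enough in terms of $\alpha\beta$ and $\eta$, then $\tau^2q^{-2}\gtrsim M^{-\eta}$ and $\tau\gtrsim N^{-1/2}$. In particular, $\tau\ge2/N$ for $N\ge N_0$. Given an integer $k\in[2,M]$, take $d$ maximal with $kq^d\le M$, so that $q^d>M/(kq)$.

With $w=c_0\tau(k/N)^{1/(2\beta+1)}$, Lemma 11 gives $\mathcal R\gtrsim\tau^2q^{-2}\rho_k$. By (6), $\mathcal R\gtrsim M^{-\eta}\rho$.

With $k=2$ and $w=c_0x_0^{1/\beta}\le1/N$, we have $M^2w^{\alpha\beta-1}\ge N$. Lemma 11 then gives $\mathcal R\gtrsim\tau q^{-2}Nx_0\gtrsim M^{-\eta}\rho'$.

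*The exact order.* Under the additional hypotheses, $M^2\le N$ and $\beta/(1-\alpha\beta)\ge\gamma(1+\alpha)$. So both $\rho$ and $\rho'$ are at most $M^2N^{1-\gamma(1+\alpha)}$, which gives the upper bound.

For bounded $M$, the matching lower bound has just been proved. For large $M$, apply Lemma 11 with $k=2$, $d=D-1$, $w=c_0N^{-1/(2\beta+1)}$, and a prime $q$ between $\frac12(M/2)^{1/d}$ and $(M/2)^{1/d}$. If $D$ is fixed large enough, then $\tau q^{-2}\gtrsim M^{-\eta}$. For large $M$ we also have $q\ge2D$ and
$$w+1/N\le2N^{-\alpha\gamma}\le2M^{-2-\eta}\le\tau .$$
Since $q^d\asymp M$, the lemma gives
$$\mathcal R\gtrsim N^{1-\gamma}\min(M^2N^{-\alpha\gamma},M^{-\eta})=M^2N^{1-\gamma(1+\alpha)}.\qquad∎$$

The term $\rho'$ comes from spikes narrower than the spacing of the sampling times. Lebesgue measure barely registers them, but the agent meets every one. The condition $(1+\alpha)(1-\alpha\beta)\le2\beta+1$ holds automatically for $\beta\ge1/3$. When it fails, Theorem 12 gives
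$$\mathcal R(N,2)\asymp N^{1-\beta/(1-\alpha\beta)}.$$

For $\alpha=1$ and $\beta=1/10$ this is $N^{8/9}$, whereas Theorem 5 of Sadler (2009) gives $N^{5/6}(\ln N)^{1/6}$. The constant in that theorem therefore cannot be uniform over the class. Its proof uses a bound on the number of intervals on which $f_1=f_2$, and the two assumptions supply no such bound when $\alpha\beta<1$.

We have not determined whether the factor $M^\eta$ in the general part of Theorem 12 can be removed. Theorem 8 does not cover integer values of $CL^{1/\beta}$, and Theorem 10 does not cover $CL^{1/\beta}<4$.
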